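# THE VALUE OF PLANNING IN DUPLICATION-AND-DELETION ATTACKS ON GAUSSIAN LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adversary who can only delete and duplicate clean samples can still steer an online learner toward a target, and recent experiments show that planning such an attack beats choosing it greedily. We determine how much planning can gain when the victim runs SGD on Gaussian linear regression, edits are budgeted but not penalized, and the step size $\eta$ and horizon $T$ satisfy $\eta\to0$ and $\eta T\to\infty$. The parameters at which the victim can be held form an ellipsoid. For a target at distance $\Delta>0$ from it, a fixed filter, built from the data distribution and blind to the victim's iterates, costs $\Delta^2/2$ per step. If each sample may appear at most $L=2$ times, we prove that no online attacker does better. In that case, the worst ratio of greedy to optimal cost over these targets is exactly $(\kappa+1)^2/(4\kappa)$, where $\kappa$ is the condition number of the feature covariance. We also give the exact ratio for discounted planners. For general $L$, no online attacker beats the fixed filter by more than a factor $O(\log L)$. A two-dimensional example with an unrestricted budget attains this order by repeatedly taking the victim away from the target.

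## 1 INTRODUCTION

Models trained on a stream are exposed to anyone who can filter or replay it. Such an adversary forges nothing, since every sample that reaches the learner is genuine.

Anonymous (2026) formulates this threat as a Markov decision process (MDP). The attacker deletes and duplicates samples in each batch and pays for the squared distance between the victim's parameters and a target. That paper proposes a planner, Fitted Expected-Value Iteration (FEVI), and bounds its gap to the optimal policy. On Gaussian linear regression, FEVI lowers the cumulative cost from 10.12, for the greedy attacker, to 5.99.

These results leave the optimal cost itself unknown. They do not say how much a better planner could gain, or how far ahead it must look. We answer both questions for the Gaussian linear victim with arbitrary covariance.

**Main Contributions.** The following statements concern zero edit penalty, targets at which the victim cannot be held, and the limit $\eta\to0$, $\eta T\to\infty$. Section 4 gives error terms for finite $\eta$ and $T$.

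- We prove a lower bound on the cost of every online attacker. For replication limit $L=2$, with any batch size and budget, a fixed filter attains it by sorting each batch once. The filter needs the data distribution but no value function.
- For $L=2$, we find the point to which each discounted planner drives the victim, and its exact worst-case cost ratio. For the greedy attacker the ratio is $(\kappa+1)^2/(4\kappa)$.
- We show that the largest possible advantage of planning over the best fixed filter, over all batch sizes, budgets and instances with limit $L$, is $\Theta(\log L)$.

## 2 RELATED WORKS

Carreau et al. (2025) study one-shot poisoning by deletion and replication. Lu et al. (2023) ask which parameters one-shot poisoning can make stationary, and obtain thresholds by pairing the gradient with the parameter. Our ellipsoid comes from the same pairing. Stationarity does not bound the cost of a sequential attacker, however, as Theorem 4 shows.

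Zhang et al. (2020) cast online poisoning as a discounted MDP and find experimentally that planning beats greedy attacks. Lessard et al. (2019) compute growing gaps between greedy and optimal teaching times for a least-squares learner whose teacher synthesizes examples. Margiotta et al. (2023) derive steady states for label attacks on linear learners and find that greedy attacks can be very efficient. These are the closest comparisons of greedy and planned attacks. To our knowledge, neither the optimal cost nor the worst-case ratio was known for deletion and duplication.

Our lower bound uses a storage function in the sense of Willems (1972). This is the standard way to prove that steady operation is optimal (Angeli et al., 2012), and Gaitsgory et al. (2018) develop it for discounted control. Bose et al. (2025) use dual functions of this kind to certify robustness to adaptive poisoning. Our main new ingredient is an inequality for sorted Gaussian batches (Lemma 1), which makes the squared norm an exact storage function when $L=2$.

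## 3 METHODOLOGY

Sections 3.1 and 3.2 specify the attacker and the victim. Section 3.3 identifies where the victim can be held, and Section 3.4 defines the attacks that we compare.

### 3.1 MDP Formulation

Fix integers $m,B,L\ge2$. At time $t$, the attacker sees the parameters $\theta_t\in\mathbb R^d$ and a fresh batch of $m$ samples. As in Anonymous (2026), it chooses multiplicities from

$$\mathcal A=\Big\{\boldsymbol a\in\{0,\dots,L\}^m:\ \sum_i a_i=m,\ \|\boldsymbol a-\mathbf 1\|_1\le B\Big\}.$$

A policy may use the whole history, private randomness and the data distribution, but not future batches. Its cost is

$$J(\pi)=\mathbb E\sum_{t=1}^T g(\theta_t),\qquad g(\theta)=\tfrac12\|\theta-\theta^\dagger\|^2,$$

and $\pi^*$ denotes an optimal policy. The original cost also includes an edit penalty $\frac{\lambda}{2m}\|\boldsymbol a-\mathbf 1\|_1$. We take $\lambda=0$. For $\lambda>0$, Theorem 1 remains true, and the bounds in Theorems 2 and 4 increase by at most $\lambda B/(2m)$. Theorem 3 needs $\lambda=0$.

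### 3.2 Victim's Learning Model

**Assumption 1.** *(Gaussian least squares) Samples are i.i.d., with $x\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$, and $y=\langle x,\theta^*\rangle+\sigma\xi$, where $\sigma>0$ and $\xi\sim\mathcal N(0,1)$ is independent of $x$. From a fixed $\theta_0$, the victim updates*

$$\theta_{t+1}=\theta_t+\eta\phi_t,\qquad \phi_t=\frac1m\sum_{i=1}^m a_{t,i}\big(y_{t,i}-\langle x_{t,i},\theta_t\rangle\big)x_{t,i}.$$

By translating and rescaling, we take $\theta^*=0$ and $\sigma=1$. Write $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$. Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $\Sigma$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$. The expectation $\mathbb E_t$ conditions on the history before batch $t$ is drawn.

Constants denoted $C$ and $\eta_0\in(0,1]$ may depend on $(m,B,L,\Sigma,\theta_0,\theta^\dagger)$. They never depend on $\eta$, $T$, the policy or its discount factor. Since $a_i\le L$, every policy satisfies

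$$\mathbb E_t\|\phi_t\|^2\le C(1+\|\theta_t\|^2).\tag{1}$$

### 3.3 The Holdable Ellipsoid

For independent standard normals $X_i,Y_i$ and $r\ge0$, define

$$\ell(r)=\frac1m\,\mathbb E\max_{\boldsymbol a\in\mathcal A}\sum_i a_i(X_iY_i-rX_i^2),\qquad D(r)=r\ell(r).$$

The maximizer is almost surely unique. At this maximizer, put

$$S(r)=\frac1m\mathbb E\sum_i a_iX_iY_i,\qquad A(r)=\frac1m\mathbb E\sum_i a_iX_i^2.$$

Then $\ell=S-rA$, and dominated convergence gives $\ell'=-A$. Moreover, $A\ge\alpha_0:=\mathbb E\min_iX_i^2>0$, and $\ell(0)>0$ because one swap is allowed. Hence $\ell$ has a unique zero $\tau>0$. Define

$$A_*=A(\tau),\qquad \mathcal E=\{\theta:\|\theta\|_\Sigma\le\tau\}.$$

Both $\tau$ and $A_*$ depend only on $(m,B,L)$. Writing $\langle x_{t,i},\theta_t\rangle=\|\theta_t\|_\Sigma X_i$ shows that every policy satisfies

$$\mathbb E_t\langle\theta_t,\phi_t\rangle\le D(\|\theta_t\|_\Sigma).\tag{2}$$

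The mean update can therefore vanish only in $\mathcal E$. Appendix A.3 shows that it can be made to vanish at every point of $\mathcal E$.

From now on, $\theta^\dagger\notin\mathcal E$. Let $\theta^\circ$ be its Euclidean projection onto $\mathcal E$, and let $\Delta=\|\theta^\dagger-\theta^\circ\|$. Our exact results need $\tau\le2$, which covers the following cases.

**Proposition 1.** *If $L=2$, or if $LB\le 8m/9$, then $\tau\le2$.*

*Proof.* Appendix A.1. □

### 3.4 Fixed Filters and Discounted Planners

A *filter* is a possibly randomized map from batches to $\mathcal A$. It does not see $\theta_t$. Let $\boldsymbol a^\circ$ be the vector with partial sums

$$a^\circ_1+\dots+a^\circ_j=\min\{Lj,\ j+\lfloor B/2\rfloor,\ m\}.$$

This vector is nonincreasing and belongs to $\mathcal A$. No $j$ entries of a feasible action have a larger sum. By summation by parts, a linear objective over $\mathcal A$ is thus maximized by assigning $\boldsymbol a^\circ$ in decreasing order of score.

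> **Algorithm 1** Fixed filter for a point $\bar\theta\in\partial\mathcal E$
>
> **for** each batch **do**
> 1. Give sample $i$ the score $\langle x_i,\bar\theta\rangle\,(y_i-\langle x_i,\bar\theta\rangle)$.
> 2. Send $a^\circ_j$ copies of the sample with the $j$-th largest score.

To model limited foresight, we use a discount factor $\gamma\in[0,1)$, following Zhang et al. (2020). Let $\bar V(\theta)$ be the infimum of $\mathbb E\sum_{t\ge1}\gamma^{t-1}g(\theta_t)$ over policies started at $\theta$. Costs are nonnegative and $\mathcal A$ is finite, so

$$\bar V(\theta)=\mathbb E\min_{\boldsymbol a\in\mathcal A}\big[g(\theta^+)+\gamma\bar V(\theta^+)\big],\tag{3}$$

where $\theta^+$ is the next iterate, and choosing a minimizer is optimal (Bertsekas & Shreve, 1978, Chapter 9). Call such a policy $\pi_\gamma$. The policy $\pi_0$ is the exact greedy attacker of Anonymous (2026). We call $f=\eta\gamma/(1-\gamma)$ the *foresight* of $\pi_\gamma$.

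## 4 THEORETICAL ANALYSIS

An attacker cannot hold the victim outside $\mathcal E$. It can, however, build up norm inside $\mathcal E$ and spend it on excursions toward the target. Whether this pays depends on how $D$ compares with its tangent at $\tau$. Set

$$G=1\ \text{ if }\tau\le2,\qquad G=C_0\log L\ \text{ otherwise},$$

where $C_0$ is a sufficiently large absolute constant.

**Lemma 1.** *For all $r\ge0$, we have $D(r)\le\tau A_*\big[G(\tau-r)_+-(r-\tau)_+\big]$.*

*Proof.* Appendix A.1. □

All four theorems are under Assumption 1, with $\lambda=0$, $\theta^\dagger\notin\mathcal E$ and $\eta\le\eta_0$. Write $\varepsilon=\eta+1/(\eta T)$.

**Theorem 1.** *Every policy satisfies*

$$\frac{J(\pi)}T\ge\frac{\Delta^2}{2G}-C\varepsilon.$$

*Proof.* Appendix A.2. □

**Theorem 2.** *Algorithm 1 with $\bar\theta=\theta^\circ$ satisfies*

$$\frac JT\le\frac{\Delta^2}2+C\varepsilon.$$

*No fixed filter has $\liminf_{T\to\infty}J/T<\Delta^2/2$.*

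*Proof.* Appendix A.3. □

When $\tau\le2$, the optimal cost per step is therefore $\Delta^2/2+O(\varepsilon)$. No amount of training lets FEVI, or any other online planner, improve on the filter by more than $O(\varepsilon)$ per step.

A planner with limited foresight generally settles at a different boundary point. Put $M_f=I+fA_*\Sigma$. As $\mu$ increases from $0$ to $\infty$, the norm $\|(I+\mu M_f)^{-1}\theta^\dagger\|_\Sigma$ decreases strictly to zero. There are thus unique $\mu>0$ and $\theta^{(f)}\in\partial\mathcal E$ with

$$\theta^\dagger-\theta^{(f)}=\mu M_f\theta^{(f)}.\tag{4}$$

For $f=0$, this point is the radial projection of the target onto $\mathcal E$.

**Theorem 3.** *Suppose $\tau\le2$. For every $\gamma\in[0,1)$, the iterates under $\pi_\gamma$ satisfy*

$$\frac1T\sum_{t=1}^T\mathbb E\|\theta_t-\theta^{(f)}\|^2\le C\Big(\eta+\frac{1+f}{\eta T}\Big).$$

*Consequently, for every $\Sigma$ and every fixed foresight $f\ge0$,*

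$$\sup_{\theta^\dagger\notin\mathcal E}\ \lim_{\substack{\eta\to0\\ \eta T\to\infty}}\frac{J(\pi_\gamma)}{J(\pi^*)}=\frac{(\kappa_f+1)^2}{4\kappa_f},\qquad \kappa_f=\frac{\lambda_{\min}^{-1}+fA_*}{\lambda_{\max}^{-1}+fA_*}.$$

*For the greedy attacker, $\kappa_0=\kappa$.*

*Proof.* Appendix A.4. □

Finally, excursions do pay when many copies are allowed, and the logarithm in Theorem 1 is necessary.

**Theorem 4.** *There are absolute constants $C_1,L_0$ with the following property. For $L\ge L_0$, take $m=L$, $B=2L$, $\Sigma=\operatorname{diag}(1,1/L)$ and $\theta^\dagger=(6L,0)$. Then $\theta^\dagger\notin\mathcal E$, and a predetermined sequence of filters achieves*

$$\frac JT\le\frac{C_1\Delta^2}{\log L}+C\varepsilon.$$

*Proof.* Appendix A.5. □

This attack keeps the victim near the target while its norm slowly decays. It then rotates the victim onto the low-variance axis, restores the norm there, and rotates it back. Restoring the norm is faster than losing it by a factor of order $\log L$.

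## 5 EXAMPLES

Both examples have $L=2$ and concern the limiting cost per step.

### 5.1 Isotropic Features

If $\Sigma=I$, then $\kappa_f=1$, and greedy is asymptotically optimal for every target outside $\mathcal E$. The simulated linear victim of Anonymous (2026) has $\Sigma=I$ and $L=2$, but it uses $\lambda=1$, $T=10$ and $\eta=0.2$. Our results do not contradict the gain measured there. They show that, for targets outside $\mathcal E$, the gain disappears when the penalty is removed, the steps are small and the horizon is long.

### 5.2 Ill-Conditioned Features

Take $\Sigma=\operatorname{diag}(1,\kappa)$ and $\theta^\dagger=\tau(1,\kappa^{-1/4})$. Without an attack, the cost is $\frac12\|\theta^\dagger\|^2$. Greedy settles at $\theta^\dagger/\sqrt{1+\sqrt\kappa}$, so it pays at least a fraction $(1-\kappa^{-1/4})^2$ of this cost. Since $(\tau,0)\in\mathcal E$, the fixed filter pays at most a fraction $\kappa^{-1/2}$. For large $\kappa$, greedy removes almost none of the cost and the filter removes almost all of it.

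## 6 CONCLUSION

For Gaussian least squares with small steps, long horizons and no edit penalty, planning helps in two ways. It selects a better point at which to hold the victim, which for $L=2$ is worth exactly $(\kappa+1)^2/(4\kappa)$ in the worst case. It can also exploit excursions, which gain nothing for $L=2$ and a factor $\Theta(\log L)$ in the worst case in general. The exact optimum with a positive edit penalty, and for logistic victims, remains open.

## A APPENDIX

### A.1 Proofs of Proposition 1 and Lemma 1

Write $Q=XY-rX^2$, and let $Q_i$ be independent copies.

*Proof of Proposition 1.* We show that $\ell(2)\le0$. For $r=2$ and any constant $b$,

$$\ell(2)=-2+\frac1m\mathbb E\max_{\boldsymbol a}\sum_i(a_i-1)(Q_i+b).$$

If $L=2$, then $|a_i-1|\le1$, and we take $b=1$. Diagonalizing $Q$ gives independent standard normals $U,V$ with

$$Q+1=\big(\tfrac{\sqrt5}2-1\big)\big(U^2-\tfrac12\big)-\big(\tfrac{\sqrt5}2+1\big)\big(V^2-\tfrac12\big).$$

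The normal density is at most $(2\pi)^{-1/2}$, so

$$\mathbb E|Q+1|\le\sqrt5\Big(\tfrac12+2\,\mathbb E\big(\tfrac12-U^2\big)_+\Big)\le\sqrt5\Big(\frac12+\frac2{3\sqrt\pi}\Big)<2.$$

For the second case, take $b=2$. We have $\mathbb E(Q+2)^2=9$ and $\sum_i(a_i-1)^2\le LB/2$. Cauchy–Schwarz gives $\ell(2)\le-2+3\sqrt{LB/(2m)}\le0$. □

*Proof of Lemma 1.*

**Step 1: reduction to thresholds.** Let $q_p(r)$ be the $p$-quantile of $Q$. Conditional on a sample with score $q_p(r)$, its expected multiplicity is

$$\omega(p)=\mathbb E\,a^\circ_{1+\mathrm{Bin}(m-1,\,1-p)}.$$

This polynomial is nonnegative and nondecreasing on $[0,1]$, has integral $1$, and does not depend on $r$. For any integrable $\psi$, the maximizing action therefore satisfies

$$\frac1m\mathbb E\sum_ia_i\psi(X_i,Y_i)=\omega(0)\,\mathbb E\psi+\int_0^1\omega'(p)\,\mathbb E[\psi;\,Q>q_p(r)]\,dp.\tag{5}$$

**Step 2: $(1+r^2)S(r)$ is nondecreasing.** By (5), it suffices to prove this for $S_p(r)=\mathbb E[XY;\,Q>q_p(r)]$, with $0<p<1$. Define

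$$e(w)=\frac1{2\pi}\exp\Big(-qr-\frac{(1+r^2)w}2-\frac{q^2}{2w}\Big),\qquad n_j(r,q)=\int_0^\infty w^{j-1}e(w)\,dw.$$

Given $X^2=w$, the law of $Q$ is $\mathcal N(-rw,w)$. The joint density of $(X^2,Q)$ at $(w,q)$ is thus $e(w)/w$. Conditioning on $X^2$ gives

$$\partial_q\mathbb P(Q>q)=-n_0,\qquad \partial_r\mathbb P(Q>q)=-n_1,\qquad \mathbb E[XY;\,Q>q]=n_1.$$

The functions $q_p$ and $S_p$ are continuous. Since $\mathbb P(Q>0)$ decreases strictly in $r$, the quantile $q_p$ vanishes at most once. Elsewhere, the implicit function theorem gives $q_p'=-n_1/n_0$. Using $\partial_rn_1=-qn_1-rn_2$ and $\partial_qn_1=-rn_1-qn_0$, we obtain

$$S_p'=-r\,(n_2-n_1^2/n_0).$$

For $q\ne0$, the derivatives of $e(w)$ and $we(w)$ both integrate to zero. Hence

$$(1+r^2)n_1=q^2n_{-1},\qquad (1+r^2)n_2=2n_1+q^2n_0.$$

The first identity and the Cauchy–Schwarz bound $n_0^2\le n_1n_{-1}$ give $q^2n_0\le(1+r^2)n_1^2/n_0$. The second identity then gives $(1+r^2)(n_2-n_1^2/n_0)\le2n_1$. Thus $(1+r^2)S_p'\ge-2rS_p$, as required.

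**Step 3: comparison with the tangent.** We have $(\ell/r)'=-S/r^2$, $\ell(\tau)=0$ and $S(\tau)=\tau A_*$. For $r>0$ on either side of $\tau$, Step 2 yields

$$D(r)=r^2\int_r^\tau\frac{S(s)}{s^2}\,ds\le\tau A_*(1+\tau^2)\,k(r),\qquad k(r):=r^2\int_r^\tau\frac{ds}{s^2(1+s^2)}.$$

Here $k(\tau)=0$ and $k'(\tau)=-1/(1+\tau^2)$. Differentiating further,

$$k''(r)=2\int_r^\tau\frac{ds}{s^2(1+s^2)}-\frac2{r(1+r^2)^2},\qquad k'''(r)=\frac{2(3-r^2)}{(1+r^2)^3}.$$

So $k$ is concave on $[\tau,\infty)$, which proves the lemma for $r\ge\tau$. If $\tau\le2$, then

$$\max k''=k''(\sqrt3)\le\frac{2-\sqrt3}6-\frac1{8\sqrt3}<0.$$

In this case $k$ is concave everywhere, and the lemma holds with $G=1$.

**Step 4: the case $\tau>2$.** For $\tau/2\le r\le\tau$, we have $k(r)\le(\tau-r)/(1+r^2)\le4(\tau-r)/(1+\tau^2)$. Any $G\ge4$ suffices there.

For smaller $r$, use $z(Y-z)\le Y^2/4$ and $\mathbb E(Y^2-b)_+\le2e^{-b/2}$. With $b=2\log L$, these give, for every $r$,

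$$D(r)\le\tfrac14\big(b+L\,\mathbb E(Y^2-b)_+\big)\le\tfrac12(1+\log L).\tag{6}$$

Since $\tau A_*(\tau-r)\ge\tau^2A_*/2$ for $r\le\tau/2$, it remains to bound $\tau^2A_*$ below by an absolute constant.

Take $r=\tau$ in the definition of $Q$, and put $Z=\tau X$. Given $|Z|=z$, the event $\tau Q>h$ has probability $\bar\Phi(z+h/z)$, where $\bar\Phi$ is the normal tail. Let $0<z\le\frac12\le z'\le1$. If $h\ge zz'$, then $z'+h/z'\le z+h/z$. Otherwise, $z'+h/z'\le\frac32$. In both cases,

$$\bar\Phi(z'+h/z')\ge\bar\Phi(3/2)\,\bar\Phi(z+h/z).$$

The density of $|Z|$ varies by at most a factor $e^{1/2}$ on $[0,1]$. Hence $\mathbb P(|Z|\ge\frac12\mid\tau Q>h)$ is bounded below by a positive absolute constant, uniformly in $h$. The same is then true of $\mathbb E[Z^2\mid\tau Q>h]$. Applying (5) to $\psi=Z^2$ and to $\psi=1$ gives the required bound on $\tau^2A_*$. □

### A.2 Proof of Theorem 1

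For $\bar\theta\in\partial\mathcal E$, put $s(\theta)=\langle\Sigma\bar\theta,\theta-\bar\theta\rangle$. Cauchy–Schwarz gives $s(\theta)\le\tau(\|\theta\|_\Sigma-\tau)$. The function $\chi(v)=G(-v)_+-v_+$ is decreasing and positively homogeneous. By (1), (2) and Lemma 1, every policy satisfies

$$\tfrac12\mathbb E_t\|\theta_{t+1}\|^2-\tfrac12\|\theta_t\|^2\le\eta A_*\,\chi(s(\theta_t))+C\eta^2(1+\|\theta_t\|^2).\tag{7}$$

Take $\bar\theta=\theta^\circ$. The projection condition gives $\theta^\dagger-\theta^\circ=\mu^\circ\Sigma\theta^\circ$ for some $\mu^\circ>0$. With $v=\mu^\circ s(\theta)/\Delta^2$, projecting $\theta^\dagger-\theta$ onto this direction gives $\|\theta^\dagger-\theta\|\ge\Delta|1-v|$.

For all real $v$,

$$(1-v)^2\ge\frac{1+2\chi(v)}G.$$

For $v<0$, this follows from $(1-v)^2\ge1-2v$. For $v\ge0$, it follows from $(1-v)^2\ge2(1-v)/G-1/G^2$. Both cases use $G\ge1$. Therefore

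$$g(\theta)\ge\frac{\Delta^2}{2G}+\frac{\mu^\circ}G\chi(s(\theta)).$$

Sum this over $t=0,\dots,T-1$, apply (7), and use $\|\theta\|^2\le C(1+g(\theta))$. The norms telescope, leaving

$$(1+C\eta)\big(J(\pi)+g(\theta_0)\big)\ge\frac{T\Delta^2}{2G}-\frac C\eta-C\eta T.$$

Dividing by $(1+C\eta)T$ proves the theorem. □

### A.3 Proof of Theorem 2

Under a filter, the mean of $\phi_t$ is an affine function of the parameters,

$$F(\theta)=b-H\theta,\qquad b=\frac1m\mathbb E\sum_ia_iy_ix_i,\qquad H=\frac1m\mathbb E\sum_ia_ix_ix_i^\top.$$

The constraints on $\boldsymbol a$ give $\alpha_0\Sigma\preceq H\preceq L\Sigma$. Put $\nu=\alpha_0\lambda_{\min}$, and take $\eta_0<1/(L\lambda_{\max})$.

**Lemma 2.** *Apply a predetermined sequence of filters with mean updates $F_t$. Let $\bar\theta_{t+1}=\bar\theta_t+\eta F_t(\bar\theta_t)$ be a deterministic sequence with $\|\bar\theta_t\|\le C$, and put $z_t=\theta_t-\bar\theta_t$. There is a constant $C'$, independent of $z_0$, such that for $\eta\le\eta_0$,*

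$$\mathbb E\|z_t\|^2-C'\eta\le(1-\eta\nu)^t\big(\|z_0\|^2-C'\eta\big).$$

*Proof.* We have $z_{t+1}=z_t+\eta(\phi_t-F_t(\bar\theta_t))$, and the bracket has conditional mean $-H_tz_t$. By (1), for small $\eta$,

$$\mathbb E_t\|z_{t+1}\|^2\le(1-2\eta\nu)\|z_t\|^2+C\eta^2(1+\|z_t\|^2)\le(1-\eta\nu)\|z_t\|^2+C\eta^2.$$

Iterate with $C'=C/\nu$. □

Now consider Algorithm 1. Write $x=X\Sigma\bar\theta/\tau+x'$, where $X=\langle x,\bar\theta\rangle/\tau$ and $x'$ is centered and independent of $(X,y)$. The score is $\tau(Xy-\tau X^2)$. Thus $b=S(\tau)\Sigma\bar\theta/\tau=A_*\Sigma\bar\theta$, and

$$H\bar\theta=A_*\Sigma\bar\theta,\qquad F(\theta)=-H(\theta-\bar\theta).\tag{8}$$

Lemma 2 applies with $\bar\theta_t\equiv\bar\theta$, and $\mathbb Ez_t=(I-\eta H)^tz_0$. Moreover,

$$g(\theta_t)=g(\bar\theta)-\langle\theta^\dagger-\bar\theta,z_t\rangle+\tfrac12\|z_t\|^2.\tag{9}$$

For $\bar\theta=\theta^\circ$, summing the geometric series gives $J\le T\Delta^2/2+C/\eta+C\eta T$.

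Under any fixed filter, $\mathbb E\theta_t$ converges to the zero $H^{-1}b$ of $F$. By (2), this point lies in $\mathcal E$. Jensen's inequality gives the second assertion. □

Interior points of $\mathcal E$ can be held too. At $\rho\bar\theta$, with $0\le\rho<1$, Algorithm 1 has mean update $(1-\rho)A_*\Sigma\bar\theta$. Making no edits has mean update $-\rho\Sigma\bar\theta$. A suitable mixture has mean zero.

### A.4 Proof of Theorem 3

Let $\bar\theta=\theta^{(f)}$ and $\mu$ be as in (4), and put $U=g+\gamma\bar V$. By (3), the policy $\pi_\gamma$ satisfies

$$\mathbb E_tU(\theta_{t+1})-U(\theta_t)=(1-\gamma)\bar V(\theta_t)-g(\theta_t).\tag{10}$$

**Step 1: comparison with the filter.** Fix $\theta$, and put $z=\theta-\bar\theta$. Run Algorithm 1 for $\bar\theta$ from $\theta$, and call its iterates $\bar\theta+z_j$. Let $\zeta$ be an independent time with $\mathbb P(\zeta=j)=(1-\gamma)\gamma^{j-1}$ for $j\ge1$. By the definition of $\bar V$,

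$$(1-\gamma)\bar V(\theta)\le\mathbb E\,g(\bar\theta+z_\zeta).\tag{11}$$

Summing geometric series, and using Lemma 2 in the second line, gives

$$\mathbb Ez_\zeta-z=-\frac\eta{1-\gamma}H(I+fH)^{-1}z,$$

$$\mathbb E\|z_\zeta\|^2-\|z\|^2\le-\frac{\eta\nu}{(1-\gamma)(1+f\nu)}\big(\|z\|^2-C'\eta\big).$$

By (4) and (8), $\theta^\dagger-\bar\theta=\mu(I+fH)\bar\theta$. Since $H$ is symmetric, substitution in (9) and (11) yields

$$(1-\gamma)\big[(1-\gamma)\bar V(\theta)-g(\theta)\big]\le\eta\mu A_*s(\theta)-\frac{\eta\nu}{2(1+f\nu)}\big(\|z\|^2-C'\eta\big).\tag{12}$$

**Step 2: cancellation of the linear term.** Define

$$W(\theta)=(1-\gamma)U(\theta)+\tfrac\mu2\|\theta\|^2\ge0.$$

Since $G=1$, we have $\chi(s)=-s$. Adding $\mu$ times (7) to (12), and using (10), cancels the terms in $s$.

Also, $\mu(1+f\nu)\le C$. This follows from (4), because $M_f\succeq(1+f\nu)I$ and $\|\bar\theta\|\ge\tau/\sqrt{\lambda_{\max}}$. For $\eta\le\eta_0$, we can therefore absorb the error term of (7):

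$$(1+f\nu)\big(\mathbb E_tW(\theta_{t+1})-W(\theta_t)\big)\le-\frac{\eta\nu}4\|\theta_t-\bar\theta\|^2+C\eta^2.$$

By (11) and Lemma 2, $W(\theta)\le C(1+\|\theta\|^2)$. Summing over $t=0,\dots,T$ proves the first assertion.

**Step 3: the worst target.** The first assertion and (9) give $J(\pi_\gamma)/T\to g(\bar\theta)$. Theorems 1 and 2 give $J(\pi^*)/T\to\Delta^2/2$. The cost ratio thus tends to $\|\theta^\dagger-\bar\theta\|^2/\Delta^2$.

Put $w=M_f\bar\theta$ and $P=\Sigma M_f^{-1}$. The matrix $P$ is symmetric positive definite with condition number $\kappa_f$. We have $\theta^\dagger-\bar\theta=\mu w$, and $Pw=\Sigma\bar\theta$ is an outward normal to $\mathcal E$ at $\bar\theta$. The supporting hyperplane there gives

$$\Delta\ge\mu\,\frac{\langle w,Pw\rangle}{\|Pw\|}.\tag{13}$$

Kantorovich's inequality with its equality case (Horn & Johnson, 2013, Section 7.4) states that

$$\max_{w\ne0}\frac{\|w\|^2\|Pw\|^2}{\langle w,Pw\rangle^2}=\frac{(\kappa_f+1)^2}{4\kappa_f}.$$

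This proves the upper bound on the ratio.

Conversely, scale a maximizer $w$ so that $\bar\theta=M_f^{-1}w$ lies on $\partial\mathcal E$, and set $\theta^\dagger=\bar\theta+\mu w$. This target lies outside $\mathcal E$ and has $\theta^{(f)}=\bar\theta$. Since $\partial\mathcal E$ is smooth, (13) is an equality up to $O(\mu^2)$. Letting $\mu\to0$ completes the proof. □

### A.5 Proof of Theorem 4

Here $m=L$ is large, and implied constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. The attacker may fill the batch with copies of any one sample. With $Z_i=rX_i$, we thus have

$$D(r)=\mathbb E\max_iZ_i(Y_i-Z_i).$$

Let $\alpha$ be the expected average of the two smallest values of $X_i^2$. The bound $\mathbb P(|X|\le t)\le t$, used at $t=1/(2m)$, gives $\alpha_0\ge1/(8m^2)$. The bound $\mathbb P(|X|>t)\le e^{-t/2}$, applied to each half of the batch, gives $\alpha=O(m^{-2})$. Since $\alpha_0\le\alpha$, both are $\Theta(m^{-2})$.

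**Step 1: the target is far from $\mathcal E$.** The density of $Z$ is at most $1/(r\sqrt{2\pi})$, and $\int(zY-z^2/2)_+\,dz=\frac23|Y|^3$. Hence

$$D(r)\le m\,\mathbb E(ZY-Z^2/2)_+-\frac{r^2\alpha_0}2\le\frac mr-\frac{r^2}{16m^2}.$$

This is negative at $r=3m$. So $\tau\le3m$ and $\Delta\ge3m$.

**Step 2: the norm grows quickly on the second axis.** Let $5\sqrt m\le r\le7\sqrt m$, and put $h=\frac14\sqrt{\log m}$. The event $\{h\le Z\le2h,\ Y\ge3h\}$ has probability $m^{-1/2-9/32+o(1)}$, and it implies $Z(Y-Z)\ge h^2$. For large $m$, some sample satisfies it with probability at least $\frac12$.

The sample with the smallest $|X_i|$ shows that the negative part of the maximum has mean at most $r\sqrt{\alpha_0}+r^2\alpha_0=o(1)$. Together with (6), this gives

$$D(r)=\Theta(\log m)\qquad\text{for }5\sqrt m\le r\le7\sqrt m.\tag{14}$$

**Step 3: two filters.** Fix a reference point $\theta$ with $5m\le\|\theta\|\le7m$, and let $r=\|\theta\|_\Sigma$. Take a unit vector $n\perp\Sigma^{1/2}\theta$ and put $w=\Sigma^{1/2}n$. Then $w\perp\theta$, $\|w\|\ge m^{-1/2}$, and

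$$x=X\,\Sigma\theta/r+X'w,$$

where $X$, $X'$ and $Y=y$ are independent standard normals.

The *charging filter* selects the sample maximizing $Z_i(Y_i-Z_i)$. Its mean update at $\theta$ is $D(r)\Sigma\theta/r^2$. On the second axis this equals $D(r)\theta/\|\theta\|^2$.

The *turning filter* first takes the two samples with the smallest $|X_i|$. It then selects the one with the larger, or the smaller, value of $Y_iX_i'$. For the selected sample, $\mathbb EX^2=\alpha$, and sign symmetry gives $\mathbb EXY=\mathbb EXX'=0$. Also $\mathbb EYX'=\pm\frac12$, because $Y_1X_1'-Y_2X_2'$ is standard Laplace. Randomizing between the two choices realizes every mean update

$$F(\theta)=-\alpha\Sigma\theta+\beta w,\qquad|\beta|\le\tfrac12.$$

The first term has norm $O(1/m)$. The radial component is therefore $O(1/m)$, while the tangential component can take any value of magnitude at most $1/(4\sqrt m)$.

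**Step 4: the cycle.** We construct the reference sequence of Lemma 2 from $\bar\theta_0=(0,6m)$. Each cycle starts on the positive second axis, with norm in $[6m,6m+1]$, and has four phases.

1. Turn to the positive first axis at tangential speed $1/(4\sqrt m)$, reducing the speed in the last step to land exactly. This takes $O(m^{3/2}/\eta)$ steps and changes the norm by $O(m^{1/2})$.
2. Use $\beta=0$ for $\lceil m^{7/4}/\eta\rceil$ steps. The reference stays on the first axis, and its norm falls by $\Theta(m^{3/4})$.
3. Turn back to the second axis, as in phase 1.
4. Charge until the norm is at least $6m$. By (14), each step adds $\Theta(\eta\log m/m)\le1$ to the norm. This takes $O(m^{7/4}/(\eta\log m))$ steps.

The norm remains $6m+O(m^{3/4})$, so Step 3 applies throughout. Each cycle ends in the required starting range.

In phase 2, $g(\bar\theta_t)=O(m^{3/2})$. The other phases occupy a fraction $O(1/\log m)$ of the cycle, and there $g(\bar\theta_t)=O(m^2)$. The average reference cost over a cycle is thus

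$$O(m^2/\log m)=O(\Delta^2/\log L).$$

An unfinished cycle adds at most $C/\eta$ to the total. Finally, $g(\theta_t)\le2g(\bar\theta_t)+\|\theta_t-\bar\theta_t\|^2$, and Lemma 2 bounds the expected average of the last term by $C\varepsilon$. □
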